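# ON THE INTEGRAL POINTS OF BOX TOTALLY DUAL INTEGRAL POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Cook proved that a coordinate projection of a box TDI polyhedron is again box TDI. It is shown here that, up to a constant factor, this is the only restriction on the numbers of integral points in the fibres: every positive rational function on the integral points of an integral box TDI polytope is proportional to the fibre count of another such polytope. The same construction shows that it is NP-hard to approximate the number of 0, 1 solutions of a box TDI system $Ax\ge 1$, $x\ge 0$ in $n$ variables within a factor $c^n$, for some $c>1$. This holds for 0, 1 matrices $A$ with at most three ones in each row and at most six in each column. By known results, the problem is equivalent to counting stable sets in bipartite graphs if three is replaced by two, and has a fully polynomial approximation scheme if six is replaced by five.

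*Key words:* Total Dual Integrality, Box Hilbert Basis, Projection, Approximate Counting.

## 1. Introduction

Box total dual integrality was introduced by Edmonds and Giles [9] as a property shared by polymatroid intersections, network flows and totally unimodular systems. A rational system $Ax\ge b$ is *totally dual integral* (TDI) if the maximum in

$$\min\{wx: Ax\ge b\}=\max\{yb: yA=w,\ y\ge 0\}\tag{1.1}$$

has an integral optimal solution whenever $w$ is integral and the optima exist. It is *box TDI* if it is TDI after arbitrary rational bounds on the variables are added. A nonempty polyhedron is *box TDI* if such a system defines it. Cook [5] characterized these polyhedra geometrically and proved that they are closed under coordinate projection. His aim was to learn what the common property says about the classical examples.

Those examples have recently turned out to share more than their min-max theorems: the numbers of their integral points are also well behaved. There is a fully polynomial randomized approximation scheme for the number of bases of a matroid (Anari, Liu, Oveis Gharan and Vinzant [1]). There are also such schemes for integral polymatroid intersections and for 0, 1 polytopes defined by network matrices (Chen and Liu [4]). For transposes of network matrices, Guo and Jerrum [12] showed that approximate counting is equivalent to #BIS. (This is the problem of counting the stable sets of a bipartite graph, which is not known either to have an approximation scheme or to be NP-hard to approximate; see [8].) For arbitrary totally unimodular systems, Leake and Mohammadi Yekta [15] proved that the number of integral solutions is log-concave as the right-hand side moves along a line. In particular, the numbers of integral points in the slices $x_1=0,1,2,\ldots$ form a log-concave sequence.

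This paper asks whether box total dual integrality accounts for any of this, as it does for the min-max theorems. The answer is negative in a strong sense.

In Section 2, Cook's box Hilbert bases are used to prove that a small system, called a bridge, can be placed between any two nonnegative variables of a box TDI system with integral left-hand sides. In Section 3, this gives a converse to his projection theorem. Consider a nonnegative rational function on $\mathbb Z^m$ with finite nonempty support. It is proportional to the fibre count of an integral box TDI polytope if and only if its support is the set of integral points of such a polytope. It is also shown there that a random vertex of a 0, 1 polytope, given by a box TDI system of polynomial size, can be made to solve any given satisfiable Boolean circuit.

In Section 4, approximate counting is classified for box TDI set covering systems according to their row and column sums. The new case is NP-hardness, with an exponential factor, for row sums at most three and column sums at most six. The hard polytopes are projections of polytopes defined by transposes of network matrices.

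The closest earlier result is that of Guo and Jerrum [13], who obtained NP-hardness for approximately counting the vertices of general 0, 1 polytopes. To my knowledge, no hardness beyond #BIS has been stated for box TDI set covering systems. Several of the methods below are borrowed. Repeating a gadget to amplify a bias goes back to Jerrum, Valiant and Vazirani [14]. The passage from gadgets with two phases to maximum cuts is due to Dyer, Frieze and Jerrum [6], Sly [19], and Sly and Sun [20]. What is new is a connection between such gadgets that preserves box total dual integrality.

All systems and polyhedra are rational. Standard facts on total unimodularity can be found in Schrijver [18]. Two further facts are used without comment.

- A TDI system with integral right-hand side defines an integral polyhedron [9].
- An integral box TDI polyhedron is defined by a box TDI system $Ax\ge b$ with $A$ and $b$ integral. Indeed, it has an integral TDI description by Giles and Pulleyblank [10], and this description is box TDI by [5, Corollary 2.5].

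## 2. Two operations on systems

A finite set $H$ of integral vectors is a *Hilbert basis* if every integral vector in $\operatorname{cone}(H)$ is a nonnegative integral combination of $H$. It is a *box Hilbert basis* if $H\cup M$ is a Hilbert basis for every set $M$ of signed unit vectors $\pm e_i$. The rows of a totally unimodular matrix form a box Hilbert basis. A row of a system is *active* at a solution if its inequality holds there with equality.

The following is [5, Proposition 2.2], stated for points instead of faces.

**Proposition 2.1.** *Let $A$ be integral. The system $Ax\ge b$ is box TDI if and only if the rows active at each solution form a box Hilbert basis.* □

In particular, such a system remains box TDI when bounds on the variables are added, or when a variable $x_i$ is replaced by $1-x_i$. The first operation attaches a totally unimodular system at a single variable.

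**Lemma 2.2.** *Let $X$ and $Y$ be finite sets with $|X\cap Y|\le 1$. Let $H\subseteq\mathbb Z^X$ be a box Hilbert basis and let $T\subseteq\mathbb Z^Y$ be the set of rows of a totally unimodular matrix. Then $H\cup T$, with all vectors extended by zeros, is a box Hilbert basis in $\mathbb Z^{X\cup Y}$.*

**Proof.** Adding signed unit vectors to $H$ or $T$ preserves the hypotheses, so it suffices to show that $H\cup T$ is a Hilbert basis. Let $w=g+t$ be integral, with $g\in\operatorname{cone}(H)$ and $t\in\operatorname{cone}(T)$. Since $H$ and $T$ are Hilbert bases, we need only show that $g$ and $t$ can be chosen integral. They are integral outside $X\cap Y$. So suppose that $X\cap Y=\{u\}$ and that $g_u$ is not an integer. Let $g^-$ and $g^+$ arise from $g$ by rounding $g_u$ down and up.

First, one of $g^-$ and $g^+$ lies in $\operatorname{cone}(H)$. Indeed, $g^+$ is an integral vector in $\operatorname{cone}(H\cup\{e_u\})$, so $g^+-\mu e_u\in\operatorname{cone}(H)$ for some integer $\mu\ge0$. If $\mu=0$, then $g^+\in\operatorname{cone}(H)$. Otherwise $g^-$ lies on the segment from $g^+-\mu e_u$ to $g$.

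Second, both $w-g^-$ and $w-g^+$ lie in $\operatorname{cone}(T)$. To see this, regard $T$ as a matrix. The polyhedron

$$\{\lambda\ge0:\ (\lambda T)_j=t_j\text{ for }j\in Y\setminus\{u\},\ \ \lfloor t_u\rfloor\le(\lambda T)_u\le\lceil t_u\rceil\}$$

is integral, by total unimodularity. Hence the minimum and maximum of $(\lambda T)_u$ over it are integers. Since this function takes the nonintegral value $t_u$, they are $\lfloor t_u\rfloor$ and $\lceil t_u\rceil$.

Thus one of $w=g^-+(w-g^-)$ and $w=g^++(w-g^+)$ is the required decomposition. □

By Proposition 2.1, the union of a box TDI system with integral left-hand sides and a totally unimodular system is therefore box TDI if the two share at most one variable. With two shared variables this fails, since an inequality $u+v\ge1$ may close an odd cycle. The second operation nevertheless joins two arbitrary nonnegative variables.

A *bridge* between $u$ and $v$ consists of four new variables $p,q,r,s$ and the inequalities

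$$\begin{aligned}&p+q\ge1,\qquad &&r+s\ge1,\\ &u+p+r\ge1,\qquad &&v+q+s\ge1,\qquad p,q,r,s\ge0.\end{aligned}\tag{2.1}$$

(The first four rows are the minimal cuts of the Wheatstone bridge network, with $u$ and $v$ as the two opposite middle arcs.)

**Theorem 2.3.** *Let $Ax\ge b$ be a box TDI system, with $A$ integral, that contains the inequalities $u\ge0$ and $v\ge0$ for two distinct variables $u$ and $v$. Then the system obtained by adding a bridge between $u$ and $v$ is box TDI.*

**Proof.** Fix a solution of the new system. Let $H$ be the set of active rows of $A$ and let $T$ be the set of active rows of (2.1). By Proposition 2.1, $H$ is a box Hilbert basis. Put

$$a=e_u+e_p+e_r,\qquad a'=e_v+e_q+e_s.$$

The rows $e_p+e_q$, $e_r+e_s$ and $a$ form a totally unimodular matrix, since its row-column incidence graph is a tree. So $T\setminus\{a'\}$ is totally unimodular and involves no old variable other than $u$. By Lemma 2.2 and symmetry,

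$$H\cup(T\setminus\{a'\})\ \text{ and }\ H\cup(T\setminus\{a\})\ \text{ are box Hilbert bases.}\tag{2.2}$$

This finishes the proof unless both $a$ and $a'$ are active. In that case the solution satisfies

$$u+v+(p+q)+(r+s)=2,$$

which forces $u=v=0$ and $p+q=r+s=1$. So all four rows on the right of the identity

$$a+a'=e_u+e_v+(e_p+e_q)+(e_r+e_s)\tag{2.3}$$

are active.

Let $M$ be a set of signed unit vectors and let $w$ be an integral vector in $\operatorname{cone}(H\cup T\cup M)$. In a nonnegative combination giving $w$, use (2.3) to lower the coefficients of $a$ and $a'$ together until one of them is zero. By (2.2), $w$ is then a nonnegative integral combination of $H\cup T\cup M$. Hence $H\cup T$ is a box Hilbert basis, and Proposition 2.1 applies. □

If a system contains the bounds $0\le x_i\le1$, call $x_i$ and $\bar x_i=1-x_i$ the *literals* of $x_i$. By a change of variables, Theorem 2.3 also allows a bridge between literals of two distinct variables.

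The effect of a bridge on counting is easily found. The first two inequalities of (2.1) have nine 0, 1 solutions. One of these is excluded when $u=0$, and a different one is excluded when $v=0$. So, for $u,v\in\{0,1\}$,

$$\text{the system (2.1) has exactly }7+u+v\text{ solutions in }\{0,1\}^4.\tag{2.4}$$

The two long rows are never active together unless $u=v=0$, which is why a bridge does no harm to integrality. But $7\cdot9<8\cdot8$, so it does create a correlation between $u$ and $v$ when solutions are counted.

## 3. Fibres of projections

For a polytope $Q\subseteq\mathbb Q^{m+n}$, define its *fibre count* $N_Q:\mathbb Z^m\to\mathbb Z$ by

$$N_Q(x)=|\{y\in\mathbb Z^n:(x,y)\in Q\}|.$$

In this section every bridge is accompanied by the bounds $p,q,r,s\le1$.

**Theorem 3.1.** *Let $\varphi$ be a nonnegative rational function on $\mathbb Z^m$ with finite nonempty support $S$. The following are equivalent.*

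(i) *There are an integral box TDI polytope $Q$ and a constant $c>0$ such that $N_Q=c\varphi$.*

(ii) *$S$ is the set of integral points of an integral box TDI polytope.*

**Proof.** Suppose that (i) holds, and let $P$ be the projection of $Q$ onto the first $m$ coordinates. Then $P$ is integral, and it is box TDI by [5, Theorem 3.4]. Let $x$ be an integral point of $P$. Fixing the first $m$ variables at $x$ in an integral box TDI description of $Q$ gives a feasible TDI system with integral right-hand side. So $N_Q(x)>0$. Thus $S=P\cap\mathbb Z^m$.

Conversely, let $S=P\cap\mathbb Z^m$ as in (ii). We extend an integral box TDI description of $P$ in three steps.

First, choose integers $l_i$ and $k_i\ge1$ with $l_i\le x_i\le l_i+k_i$ on $P$. For each $i$ in turn, add new variables $z_{ij}$ and the constraints

$$x_i=l_i+z_{i1}+\cdots+z_{ik_i},\qquad 0\le z_{ij}\le1.\tag{3.1}$$

The system remains box TDI by Lemma 2.2. Put $d=k_1+\cdots+k_m$ and renumber the new variables $z_1,\ldots,z_d$. For $z\in\{0,1\}^d$ let $x(z)$ be given by (3.1), and define

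$$\psi(z)=\varphi(x(z))\Big/\prod_{i=1}^m\binom{k_i}{x_i(z)-l_i}\quad\text{if }x(z)\in S,\qquad \psi(z)=1\quad\text{otherwise}.$$

Write $\operatorname{dist}$ for Hamming distance. The matrix $(\varepsilon^{\operatorname{dist}(a,z)})$, indexed by $a,z\in\{0,1\}^d$, tends to the identity as $\varepsilon\to0$. Take $\varepsilon=(63/64)^L$ with $L$ a large integer. Then the matrix is invertible, and its inverse maps the positive vector $\psi$ to a positive rational vector. Clearing denominators gives positive integers $w_a$ and a constant $c_1>0$ such that

$$\sum_{a\in\{0,1\}^d}w_a\,\varepsilon^{\operatorname{dist}(a,z)}=c_1\psi(z)\qquad\text{for all }z\in\{0,1\}^d.\tag{3.2}$$

Second, add variables $h_a$ and $g_{a1},\ldots,g_{aw_a}$ for each $a\in\{0,1\}^d$, all bounded by 0 and 1, subject to

$$\sum_a h_a=1,\qquad g_{a1}+\cdots+g_{aw_a}-h_a=0\quad\text{for each }a.\tag{3.3}$$

Each column of these equations has at most one entry 1 and at most one entry $-1$. So (3.3) is totally unimodular, and Lemma 2.2 applies again. An integral solution of (3.3) has $h_a=1$ for exactly one $a$, and there are $w_a$ solutions for that $a$.

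Third, for each $a$ and each $j\le d$, let $\ell_{aj}$ be the literal of $z_j$ that equals 1 when $z_j\ne a_j$. Add $L$ bridges between $h_a$ and $\ell_{aj}$. By Theorem 2.3 the final system is box TDI. Its data are integral, so it defines an integral polytope $Q$.

Fix $z\in\{0,1\}^d$ with $x(z)\in S$, and fix an integral solution of (3.3) with $h_a=1$. By (2.4), the number of ways to extend these to an integral point of $Q$ is

$$\prod_{b\in\{0,1\}^d}\ \prod_{j=1}^d(7+\ell_{bj})^L\ \cdot\ \prod_{j=1}^d\left(\frac{8+\ell_{aj}}{7+\ell_{aj}}\right)^L.$$

For each $j$, exactly half of the vectors $b$ have $\ell_{bj}=1$. So the first factor is $56^{Ld2^{d-1}}$. Since $9/8=(8/7)(63/64)$, the second factor is $(8/7)^{Ld}\varepsilon^{\operatorname{dist}(a,z)}$.

By (3.2), the number of integral points of $Q$ with the given $z$ is therefore $c\psi(z)$, where $c>0$ does not depend on $z$. Summing over all $z$ with $x(z)=x$ gives $N_Q(x)=c\varphi(x)$ for $x\in S$. For $x\notin S$ both sides are zero. □

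Taking $P$ to be an interval shows that nothing of the log-concavity theorem of [15] survives for box TDI polytopes.

**Corollary 3.2.** *For all positive integers $a_0,\ldots,a_k$ there are an integral box TDI polytope and a constant $c>0$ such that its slice $x_1=i$ contains exactly $ca_i$ integral points, for $i=0,\ldots,k$.* □

The polytope in Theorem 3.1 may have very large dimension. If a small error is allowed, then distributions described by circuits can be obtained in polynomial size, with no condition on their support.

**Theorem 3.3.** *Given a Boolean circuit with $m$ inputs and a positive integer $k$, one can construct a box TDI system with $0,1,-1$ valued left-hand sides, in time polynomial in $k$ and the size of the circuit, with the following properties. The system defines a 0, 1 polytope $Q$. If the circuit is satisfiable, then the first $m$ coordinates of a uniformly random vertex of $Q$ are within total variation distance $2^{-k}$ of a uniformly random satisfying assignment.*

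**Proof.** We may assume that each gate $z$ is the conjunction of literals $a$ and $b$ of two distinct earlier variables, and that the output is a literal $o$. Let $x_1,\ldots,x_n$ be the inputs followed by the gates. For each gate use Rosenberg's penalty [17], written as

$$ab+2\bar az+2\bar bz+\bar z-1.$$

On 0, 1 values this is zero if $z=ab$ and at least one otherwise. Let $E(x)$ be the sum of $\bar o$ and all these penalties. Then $E$ is a nonnegative integer on $\{0,1\}^n$, and its zeros correspond bijectively to the satisfying assignments. Apart from a constant, $E$ is a sum of $O(n)$ terms, each a literal or a product of literals of two distinct variables.

Begin with the system $0\le x_i\le1$, $i=0,\ldots,n$, and add the bound $x_0\le0$. For a term $a$, add bridges for the pairs $(a,\bar x_0)$ and $(\bar a,x_0)$. For a term $ab$, add bridges for $(a,b)$, $(\bar a,x_0)$ and $(\bar b,x_0)$. By (2.4), these multiply the number of integral extensions of $x$ by

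$$(8+a)(8-a)=64\,(63/64)^{a}\quad\text{and}\quad(7+a+b)(8-a)(8-b)=448\,(63/64)^{ab},$$

respectively. Do this $L=45(n+k)$ times for each term, and list the inputs first among the variables.

By Theorem 2.3, the resulting system is box TDI, so it defines a 0, 1 polytope. The number of its vertices over $x\in\{0,1\}^n$ is proportional to $(63/64)^{LE(x)}$. Each zero of $E$ has weight one. Since $(63/64)^{45}<1/2$, the other points have total weight at most $2^n2^{-(n+k)}=2^{-k}$. The result follows. □

## 4. Approximate counting

A 0, 1 matrix $A$ without zero rows is *box Mengerian* if

$$Ax\ge1,\qquad x\ge0\tag{4.1}$$

is box TDI. A *cover* is a 0, 1 solution of (4.1), and $Z(A)$ denotes the number of covers. For box Mengerian $A$, the covers are the vertices of the *cover polytope* $\{x:Ax\ge1,\ 0\le x\le1\}$, so a cheapest cover can be found by linear programming. The basic example is the edge-node incidence matrix of a bipartite graph, whose covers are the complements of its stable sets.

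Two known results will be used. Write $\operatorname{mc}(G)$ for the maximum number of edges in a cut of $G$. The first result is due to Berman and Karpinski [2].

**Lemma 4.1.** *There is a constant $\delta>0$ such that it is NP-hard to determine $\operatorname{mc}(G)$ with additive error at most $\delta N$, for graphs $G$ with $N$ nodes and maximum degree at most three.* □

The second is the gadget of Sly [19], in the form given by Cai, Galanis, Goldberg, Guo, Jerrum, Štefankovič and Vigoda [3]. It is stated here for degree six and activity one, and for covers in place of stable sets.

**Lemma 4.2.** *There are distinct constants $\gamma^+,\gamma^-\in(0,1)$ and a polynomial $f$ with the following property. For every positive integer $t$ there is a bipartite graph $B$ of maximum degree at most six, with sides $V^+$ and $V^-$, together with sets $T^+\subseteq V^+$ and $T^-\subseteq V^-$ of $t$ nodes each (the terminals) and a partition of the covers of $B$ into two phases, $+$ and $-$, such that:*

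(i) *every terminal has degree at most five;*

(ii) *a uniformly random cover lies in each phase with probability at least $1/f(t)$;*

(iii) *conditional on the phase $\sigma$, each 0, 1 assignment to the terminals has between $1/2$ and $3/2$ times its probability under the product distribution with means $\gamma^{\sigma}$ on $T^+$ and $\gamma^{-\sigma}$ on $T^-$.* □

In [19] and [20], copies of $B$ are joined by edges, which creates odd cycles and destroys integrality. Here they are joined by bridges.

**Theorem 4.3.** *There is a constant $c>1$ such that it is NP-hard to approximate $Z(A)$ within a factor $c^n$, for box Mengerian matrices $A$ with $n$ columns, at most three ones in each row and at most six ones in each column.*

**Proof.** Put

$$\alpha=(7+2\gamma^+)(7+2\gamma^-),\qquad \beta=(7+\gamma^++\gamma^-)^2,\qquad\theta=\ln(\beta/\alpha).$$

Since $\beta-\alpha=(\gamma^+-\gamma^-)^2$, we have $\theta>0$. As $f$ is a polynomial, we can fix a positive integer $k$ such that

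$$\ln(2f(3k))\le\delta k\theta/3.\tag{4.2}$$

Fix a graph $B$ as in Lemma 4.2, with $t=3k$. Let $\nu$ be its number of nodes and $Z_0$ its number of covers. Choose $c>1$ such that

$$(\nu+12k)\ln c\le\delta k\theta/3.\tag{4.3}$$

Let $G$ be a graph with $N$ nodes, $M$ edges and maximum degree at most three. Take a copy $B_i$ of $B$ for each node $i$ of $G$, and write down (4.1) for their disjoint union. This system is totally unimodular. For each edge $ij$ of $G$, add $k$ bridges between terminals in $T_i^+$ and $T_j^+$, and $k$ bridges between terminals in $T_i^-$ and $T_j^-$. Since $t=3k$, this can be done using each terminal at most once.

The resulting system has the form (4.1), and its matrix $A$ is box Mengerian by Theorem 2.3. Each row has at most three ones. The column of a terminal has at most $5+1$ ones, the column of any other node has at most six, and each new column has two. The number of columns is

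$$n=\nu N+8kM\le(\nu+12k)N.$$

Choose covers of the $B_i$ independently and uniformly at random, and let $W$ be the product of $7+u+v$ over all bridges. By (2.4),

$$Z(A)=Z_0^N\,\mathbb E[W].$$

Fix a vector of phases $\sigma\in\{+,-\}^N$, and let $\operatorname{cut}(\sigma)$ be the number of edges $ij$ of $G$ with $\sigma_i\ne\sigma_j$. Suppose for the moment that the terminals have exactly the product distributions in (iii). Different bridges use different terminals, so the factors of $W$ are then independent. An edge $ij$ contributes $\alpha^k$ to the expectation if $\sigma_i=\sigma_j$, and $\beta^k$ otherwise. Since $W$ is positive, (iii) gives

$$2^{-N}\alpha^{kM}e^{k\theta\operatorname{cut}(\sigma)}\ \le\ \mathbb E[W\mid\sigma]\ \le\ 2^{N}\alpha^{kM}e^{k\theta\operatorname{cut}(\sigma)}.$$

By (ii), each $\sigma$ has probability at least $f(3k)^{-N}$. Use the upper bound for all $\sigma$, and the lower bound for a $\sigma$ that gives a maximum cut. This yields

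$$\bigl|\ln Z(A)-N\ln Z_0-kM\ln\alpha-k\theta\operatorname{mc}(G)\bigr|\le N\ln(2f(3k)).\tag{4.4}$$

Suppose that $\tilde Z$ is within a factor $c^n$ of $Z(A)$. By (4.2), (4.3) and (4.4), the number

$$(\ln\tilde Z-N\ln Z_0-kM\ln\alpha)/(k\theta)$$

differs from $\operatorname{mc}(G)$ by at most $2\delta N/3$. This number is a linear combination, with fixed real coefficients, of three quantities of size $O(N)$. So it can be evaluated in polynomial time with error at most $\delta N/3$, using fixed rational approximations of the coefficients. Lemma 4.1 completes the proof. □

Every matrix produced by this reduction is box Mengerian, so the hardness does not come from recognizing the class. Together with known results, Theorem 4.3 gives a complete classification by row and column sums.

**Corollary 4.4.** *Fix integers $R\ge2$ and $\Delta\ge1$. Consider the problem of approximating $Z(A)$ for box Mengerian matrices with row sums at most $R$ and column sums at most $\Delta$.*

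(i) *If $\Delta\le5$, it has a deterministic fully polynomial approximation scheme.*

(ii) *If $\Delta\ge6$ and $R=2$, it is equivalent to #BIS under approximation-preserving reductions.*

(iii) *If $\Delta\ge6$ and $R\ge3$, it is NP-hard, even within a factor $c^n$ for some $c>1$.*

**Proof.** Liu and Lu [16] give a deterministic fully polynomial approximation scheme for counting the solutions of a monotone formula in conjunctive normal form in which each variable occurs at most five times. This proves (i), and (iii) is Theorem 4.3.

For (ii), delete the variables forced to one by rows with a single one, together with all rows containing them. What remains is the incidence matrix of a graph, and its cover polytope is a face of the original one. The graph is bipartite. Otherwise, the point with value $1/2$ on a shortest odd cycle and 1 elsewhere would be a nonintegral vertex. So the problem is that of counting stable sets in bipartite graphs of maximum degree at most $\Delta$. For $\Delta\ge6$ this is equivalent to #BIS, by [3]. □

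Counting the vertices of 0, 1 polytopes defined by transposes of network matrices is equivalent to #BIS [12]. The next result shows that a projection suffices to make this problem NP-hard.

**Proposition 4.5.** *Each cover polytope constructed in the proof of Theorem 4.3 is a coordinate projection of a 0, 1 polytope defined by the transpose of a network matrix, with three additional variables for each bridge.*

**Proof.** Introduce a potential $\pi_0=0$ and a potential $\pi_i$ for each node $i$ of the copies of $B$. Put $\pi_i-\pi_0=x_i$ on the sides $V^+$ and $\pi_i-\pi_0=1-x_i$ on the sides $V^-$. The inequality for an edge from $i\in V^+$ to $j\in V^-$ becomes $\pi_i\ge\pi_j$.

For each bridge, introduce variables $y_1,y_2,y_3$ and seven potentials, defined by

$$\begin{gathered}\pi_a-\pi_0=y_1,\qquad \pi_b-\pi_0=y_2,\qquad \pi_a-\pi_w=y_3,\\ \pi_p-\pi_w=1-p,\quad \pi_q-\pi_w=q,\quad \pi_s-\pi_w=1-s,\quad \pi_r-\pi_w=r.\end{gathered}$$

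Bound all variables by 0 and 1, and replace (2.1) by the following constraints. Require $\pi_p\le\pi_a\le\pi_q$ and $\pi_s\le\pi_b\le\pi_r$. If $u$ and $v$ lie on sides $V^+$, require also $\pi_a\le\pi_u$ and $\pi_b\le\pi_v$. If they lie on sides $V^-$, require instead $\pi_a\ge\pi_v$ and $\pi_b\ge\pi_u$.

Up to complementation, the variables are the potential differences along the edges of a spanning tree. Every constraint bounds a difference of two potentials by an integer. So the matrix is the transpose of a network matrix, and the polytope has 0, 1 vertices.

For either kind of side, the last two constraints and the bounds allow $y_1-y_2$ to take exactly the values in $[-v,u]$. The other constraints say that $y_3\in[1-p,q]$ and $y_3-(y_1-y_2)\in[1-s,r]$. These can all be met if and only if $p+q\ge1$, $r+s\ge1$, and the interval $[1-p-r,\ q+s-1]$ meets $[-v,u]$. This is (2.1). □

Finally, the exponential factor in Theorem 4.3 has the right order for the whole class of integral box TDI polytopes, however large their coordinates. (See Grötschel, Lovász and Schrijver [11] for well-described polyhedra and oracles.)

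**Proposition 4.6.** *Let $P\subseteq\mathbb Q^n$ be a well-described integral box TDI polytope given by a strong optimization oracle. There is a randomized oracle-polynomial-time algorithm that, with probability at least $3/4$, approximates $|P\cap\mathbb Z^n|$ within a factor $2^n$.*

**Proof.** Regard $P$ as a real polytope and let $K=P+[-\frac12,\frac12]^n$. The unit cubes centred at the integral points of $P$ lie in $K$ and have disjoint interiors. For $x\in P$, the polytope $P\cap\{z:\lfloor x\rfloor\le z\le\lceil x\rceil\}$ is nonempty and integral. Hence the cubes of side three with the same centres cover $K$. Thus

$$|P\cap\mathbb Z^n|\le\operatorname{vol}(K)\le3^n\,|P\cap\mathbb Z^n|.$$

The oracle for $P$ gives an optimization oracle for $K$, and therefore a membership oracle [11]. Inner and outer balls for $K$ are also available. The algorithm of Dyer, Frieze and Kannan [7] estimates $\operatorname{vol}(K)$ within a factor $1.1$. Dividing this estimate by $3^{n/2}$ gives the result, since $1.1\cdot3^{n/2}\le2^n$. □

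**Remark 4.7.** Two natural cases are not settled here. The first is that of totally unimodular systems: a cycle of bridges can destroy total unimodularity, and by [15] Corollary 3.2 fails for such systems. The second is that of counting the stable sets of box perfect graphs, the packing counterpart of Corollary 4.4. Both contain #BIS, and the results above do not show either to be NP-hard.
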